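# Logarithmic-Cost Softmax and Near-Logarithmic-Cost Selection on Packed CKKS Ciphertexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax is a major cost of training and inference under the CKKS homomorphic encryption scheme. For $c$ logits in $[-R,R]$, the operation count of the standard algorithms grows at least like the product $\log c\cdot\log R$. We show that the sum suffices. In the usual model of slotwise arithmetic and rotations, we give a deterministic program that approximates softmax within $\epsilon$ on the whole cube, using $O(\log c+\log R+\sqrt{\log(1/\epsilon)})$ operations in total on a fully packed ciphertext. For $R\ge\ln(2c)$ and $2^{-\log^2(cR)}\le\epsilon\le 1/10$, this is optimal in that model up to a constant factor. The main step computes the maximum of $c$ packed values to $b$ bits in $O(\log c+b)$ operations, which is also optimal. We then compute any order statistic, such as the median, in $O((\log c+b)(\log\log c)^2)$ operations. No separation between the inputs is assumed. The results are asymptotic, and we report no implementation.

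## 1. Introduction

Homomorphic encryption (HE) lets a server train or evaluate a model on data that it cannot read. The CKKS scheme (Cheon et al., 2017) stores many numbers in the slots of one ciphertext. It can add and multiply slotwise, and it can rotate the slots. Softmax is awkward in this setting because it couples all its inputs and its exponentials span a huge range.

HETAL (Lee et al., 2023) showed that this range matters in encrypted transfer learning: its logits exceed 100 during training. Clipping each logit with a domain extension polynomial (Cheon et al., 2022) gives wrong answers, so HETAL first subtracts an approximate maximum. It finds that maximum by a tournament with $\log c$ rounds. Each round is a comparison, and a comparison at unit resolution on $[-R,R]$ costs $\Theta(\log R)$ multiplications (Cheon et al., 2020). Cho et al. (2024) replaced the tournament with repeated normalization and squaring, but their bound also contains the product $\log c\cdot\log R$.

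The number of comparisons can be lowered. Two suffice if every vector is given $c^2$ slots (Mazzone et al., 2025), which divides the throughput by $c$. With $c$ slots, $O(\log\log c)$ comparisons suffice for argmax (Masalha et al., 2026). This is the limit for deterministic algorithms that learn about the inputs only through comparisons (Valiant, 1975).

In this paper, we determine the total operation count, including rotations and plaintext multiplications. We get below the comparison barrier by making successive comparisons cheaper: the slots released by eliminated candidates are used to store the survivors at several scales. Our contributions are the following.

- **Maximum.** We compute the maximum of $c$ packed values to $b$ bits with $O(\log c+b)$ operations (Theorem 3.1). When $b\ge\log c$, this is within a constant factor of the cost for two values.
- **Softmax.** We approximate softmax uniformly on $[-R,R]^c$ with $O(\log c+\log R+\sqrt{\log(1/\epsilon)})$ operations (Theorem 3.2). The program uses $O(\log c)$ rotations and a constant number of working ciphertexts.
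- **Order statistics.** We compute the $k$-th smallest value to $b$ bits, for any $k$, with $O((\log c+b)(\log\log c)^2)$ operations (Theorem 3.3). For $b=\Theta(\log c)$, the deterministic methods we know for this packing need $\Omega(\log^2c)$.
- **Lower bounds.** In the model of Section 2.2, the first result is optimal up to a constant, and the third up to the factor $(\log\log c)^2$. The second is optimal when $R\ge\ln(2c)$ and $2^{-\log^2(cR)}\le\epsilon\le1/10$ (Theorem 4.1).

## 2. Preliminaries

We write $\log=\log_2$ and $\mathbf e(t)=\exp(\sqrt{-1}\,t)$. Inside $O(\cdot)$, the quantity $\log\log c$ is taken to be at least 1. For $x\in\mathbb R^c$ with $c\ge2$,
$$\mathsf{Softmax}(x)_i=\frac{e^{x_i}}{\sum_j e^{x_j}}.$$

### 2.1 Homomorphic Encryption: CKKS Scheme

A ciphertext holds a vector in $\mathbb C^s$, where $s$ is a power of two. We use the same operations as Lee et al. (2023).

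- **Addition** or subtraction of a ciphertext or a public vector.
- **Multiplication** $\odot$, slot by slot, by a ciphertext ($\mathsf{Mult}$) or a public vector ($\mathsf{CMult}$).
- **Rotation** of the slots by a public offset.
- **Complex conjugation** of every slot.

Bootstrapping restores the multiplicative budget of a ciphertext and approximately preserves its content.

### 2.2 Cost Model

A *program* is a fixed sequence of these four kinds of operations on ciphertext registers. Every operation costs one unit. We treat bootstrapping as the identity and count it separately. Functional bootstrapping and scheme switching lie outside the model.

A family of programs is *bounded* if all its constants and intermediate values have modulus at most an absolute constant on admissible inputs. We analyze exact arithmetic first and treat noise in Section 4.

Let $L=\lceil\log c\rceil$ and $n=2^L\le s$. The input is one ciphertext in which every block of $n$ consecutive slots holds one padded input vector, called a *row*. Our programs process all $s/n$ rows at once.

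### 2.3 Basic Operations

A slot has $L$ *address bits* within its row. The operation $\mathsf{Flip}_j$ exchanges the slots whose addresses differ only in bit $j$. It takes two rotations, by $\pm2^j$, and two masks.

Let $I$ be an ordered set of address bits. We write $\mathsf{Sum}_I$ and $\mathsf{Prod}_I$ for the sum and product over all settings of these bits, stored in every participating slot. We write $\mathsf{Pre}_I$ for the product over all strictly smaller settings.

Each of these takes $O(|I|)$ operations and $O(1)$ registers. Keep a total and a prefix, and process the bits of $I$ from least to most significant. At bit $j$, multiply the flipped total into the total, and also into the prefix wherever bit $j$ is 1. Sums and prefix sums are computed in the same way.

A constant number of registers can be viewed as one array with extra *virtual* address bits. This multiplies the cost by a constant.

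For $0<\theta\le1$, let $\mathsf{Ramp}_\theta:[-4,4]\to[0,1]$ denote any function that equals 0 for $t\le0$ and 1 for $t\ge\theta$. Our algorithms are correct whatever its values on $(0,\theta)$ are. Lemma A.2 replaces ramps by polynomials.

## 3. Algorithm

### 3.1 Encrypted Maximum

A comparison of two $b$-bit numbers would be cheaper if each number were cut into $K$ pieces lying in different slots. Ordinary digits cannot be used for this purpose. The numbers $0.1999$ and $0.2000$ share no decimal digit after the point, so a polynomial digit extractor must return meaningless values somewhere between them. We use phases at several frequencies instead.

Let $K\le b$ be powers of two and put $B=2^{b/K}$. A *$(K,\eta)$-code* of $M\in[-\frac12,\frac12]$ is a tuple $(v,z_0,\dots,z_{K-1})$ with $v\in[-\frac12,\frac12]$, $|z_j|\le1$, and
$$|v-M|\le\eta2^{-b},\qquad |z_j-\mathbf e(B^jM)|\le\eta/B .$$

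Codes have three useful properties. Repeated squaring increases $K$. Two codes can be compared with ramps of width about $\eta/B$. Finally, codes of nearly equal numbers can be averaged, so near-ties need not be resolved.

In Algorithm 1, some address bits are *free*, and each setting of the others is a *candidate*. An ordered subset $J$ of the free bits indexes the phases of a candidate's code. The data are replicated along the remaining free bits. The number $r$ of rounds depends only on $L$.

> **Algorithm 1: Row-wise maximum**
>
> **Input:** $x\in[-\frac12,\frac12]^n$ and a power of two $b$.
>
> Add two virtual bits and declare them free. Set $J=\emptyset$ and $\eta=13^{-r}$. Let $(v,z)$ be a $(1,\eta)$-code of each entry of $x$.
>
> While some bit is not free, let $\sigma$ be the number of free bits and do the following.
>
> 1. **Split.** Add free bits to $J$ until $|J|=\min(\lfloor\sigma/2\rfloor,\log b)$, and refine the codes to $K=2^{|J|}$ phases. Put $\theta=2\eta\,2^{-b/K}$.
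> 2. **Pair.** Let $P$ consist of $\lfloor\sigma/2\rfloor$ non-free bits, or all of them if fewer remain. Let $P'$ consist of equally many free bits outside $J$. With $p,p'$ denoting their settings, put $z'=\mathsf{Sum}_P(\mathbb 1[p=p']\odot z)$.
> 3. **Compare.** Put $t=\operatorname{Im}(z'\odot\bar z)$ and
> $$d=\mathsf{Ramp}_\theta(t-\theta)\odot\mathsf{Pre}_J\big(1-\mathsf{Ramp}_\theta(-t-\theta)\big).$$
> 4. **Select.** Put $u=\mathsf{Prod}_{J\cup P'}(1-d)$ and $w=u\odot\mathsf{Pre}_P(1-u)$. Replace $v$ by $\mathsf{Sum}_P(w\odot v)$ and $z$ by $\mathsf{Sum}_P(w\odot z)$.
> 5. Declare the bits of $P$ free, and multiply $\eta$ by 13.
>
> **Output:** $v$.

Apart from lower-order terms, a comparison round costs $O(b/K+\sigma)$. The first term decreases at least geometrically until $K=b$, and the second increases geometrically up to about $L$.

**Theorem 3.1.** *For every $c\ge2$ and $b\ge1$, there is a bounded program that, for every row $x\in[-\frac12,\frac12]^c$, writes to all its slots a real number within $2^{-b}$ of $\max_i x_i$. It uses $O(\log c+b)$ operations, $O(\log c)$ rotations and $O(1)$ registers.*

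### 3.2 Softmax Approximation

As in HETAL, we subtract an approximate maximum before exponentiating. An estimate with error $1/2$ is enough, because a common shift cancels in the normalization. The sum of the exponentials then lies in $[1/2,n]$ and is cheap to invert.

**Theorem 3.2.** *Let $c\ge2$, $R\ge1$ and $0<\epsilon\le1/2$. There is a bounded program that, given $x/(2R)$ for any row $x\in[-R,R]^c$, returns $y$ with*
$$\|y-\mathsf{Softmax}(x)\|_1\le\epsilon.$$
*It uses $O(\log c+\log R+\sqrt{\log(1/\epsilon)})$ operations, $O(\log c)$ rotations and $O(1)$ registers.*

Both theorems are proved in Appendix B.

### 3.3 Order Statistics

For the median, no candidate can be discarded after a local contest. We therefore maintain an encrypted window around the answer. In each iteration we move the inputs in the window to the front of the row, and use the released slots to estimate quantiles. If the window contained a fraction $f$ of the inputs, the next one contains at most $f^{3/2}/2$.

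The difficulty is that the move must be continuous in the data, although inputs can enter and leave the window. We let an input divide its mass between two routes, each of which has an exact integer destination whenever it carries mass. An additional validity level discards a packet before an ambiguous routing decision can harm another one (Lemma C.1).

**Theorem 3.3.** *For every $c\ge2$, $1\le k\le c$ and $b\ge1$, there is a bounded program that computes the $k$-th smallest entry of every row $x\in[-\frac12,\frac12]^c$ within $2^{-b}$. It uses $O((\log c+b)(\log\log c)^2)$ operations and $O(\log c)$ registers.*

The proof is in Appendix C.

## 4. Optimality and Comparison

The following bounds hold for any number of slots and registers. They apply to any layout in which each slot of the one input ciphertext holds a constant or a multiple of one coordinate.

**Theorem 4.1.**

1. *Let $R\ge\ln(2c)$. A program approximating softmax on $[-R,R]^c$ within $1/10$ in each coordinate has at least $\log c$ rotations and $\mathsf{Mult}$-depth at least $\frac13\log(cR)-4$.*
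2. *Let $b\ge3$. A program approximating an order statistic on $[-\frac12,\frac12]^c$ within $2^{-b}$ has at least $\max(1,\log c-1)$ rotations and $\mathsf{Mult}$-depth at least $\frac13(\log c+b)-O(1)$.*

The proof, in Appendix D, uses standard arguments. Since $\sqrt{\log(1/\epsilon)}\le\log(cR)$ when $\epsilon\ge2^{-\log^2(cR)}$, it gives the optimality claims of Section 1.

**Noise.** Suppose that every operation adds a small absolute error, as in the fixed-point model of Cho et al. (2024). By Lemma A.1, a bounded program of length $T$ needs $O(T+\log(1/\epsilon))$ bits of working precision to keep the resulting error below $\epsilon$. For softmax, this is $O(\log(cR/\epsilon))$ bits.

**Bootstrapping.** Suppose that $\lambda$ levels are available between bootstrappings. Refreshing every register after each $\lambda$ operations uses $O(T/\lambda)$ bootstrappings in Theorems 3.1 and 3.2. A program of depth $D$ needs at least $D/\lambda-1$. Where these theorems are optimal, so is the number of bootstrappings, up to a constant factor and an additive constant.

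Table 1 compares the methods when $\log R$ and $b$ are $\Theta(\log c)$ and the error is inverse polynomial.

| Method | Task | Slots per row | Cost |
|---|---|---|---|
| Tournament (Lee et al., 2023) | maximum for softmax | $c$ | $\Theta(\log^2c)$ |
| Cho et al. (2024) | softmax | $c$ | $\Omega(\log^2c)$ |
| Mazzone et al. (2025) | argmax, order statistics | $c^2$ | 2 comparisons |
| Masalha et al. (2026) | argmax | $c$ | $O(\log\log c)$ comparisons |
| Bisection on the value | order statistics | $c$ | $\Theta(\log^2c)$ |
| Theorems 3.1 and 3.2 | maximum, softmax | $c$ | $\Theta(\log c)$ |
| Theorem 3.3 | order statistics | $c$ | $O(\log c\,(\log\log c)^2)$ |

*Table 1. One comparison costs $\Theta(\log c)$ operations in this regime. Our constants are not optimized, and we claim no speedup at present-day parameters.*

## 5. Related Work

**Softmax approximation.** Besides the works in Section 1, Park et al. (2026) reformulate softmax through cumulants, and Li et al. (2026) shift the logits by a coarse estimate of the log-partition function. A recent encrypted sampler finds the maximum by a multi-round search over the logit range (arXiv:2612.29811). We know of no earlier uniform approximation whose total operation count is additive in $\log c$ and $\log R$.

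**Parallel maximum.** The growing all-pairs groups in Algorithm 1 are due to Valiant (1975), and Masalha et al. (2026) is the closest work in HE. On concurrent-write machines, splitting small integers into digits is a known way around the comparison bound (Fich et al., 1988). Representing a real number by phases at geometric frequencies comes from phase estimation (Kitaev, 1995). Bund et al. (2020) compare Gray codes with unresolved bits by a parallel prefix computation, which is a discrete relative of Lemma B.2. Our contribution is a continuous code that is refined as slots become free.

**Selection.** Encrypted sorting networks (Hong et al., 2021) give all order statistics at a higher cost. The outline of Theorem 3.3 follows classical selection by quantile summaries (Munro and Paterson, 1980; Cole and Yap, 1985; Berthomé et al., 2000). Its routing schedule is that of Nassimi and Sahni (1981). Those algorithms branch on exact comparisons, which polynomials cannot do. Randomized selection takes a constant number of comparison rounds with high probability (Reischuk, 1985), but it does not give a uniform approximation.

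## 6. Conclusion

In the slot-arithmetic model of CKKS, the packed maximum costs $\Theta(\log c+b)$ operations. Packed softmax costs $\Theta(\log c+\log R)$ for $R\ge\ln(2c)$ and inverse-polynomial error at most $1/10$. Two gaps remain: the factor $(\log\log c)^2$ for general order statistics, and the cost of softmax at errors far below $2^{-\log^2(cR)}$.

## References

- Bernstein, S. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.*, 1914.
- Berthomé, P., Ferreira, A., Maggs, B., Perennes, S., and Plaxton, C. G. Sorting-based selection algorithms for hypercubic networks. *Algorithmica*, 2000.
- Bund, J., Lenzen, C., and Medina, M. Optimal metastability-containing sorting via parallel prefix computation. *IEEE Trans. Computers*, 2020.
- Cheon, J. H., Kim, A., Kim, M., and Song, Y. Homomorphic encryption for arithmetic of approximate numbers. *ASIACRYPT*, 2017.
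- Cheon, J. H., Kim, D., and Kim, D. Efficient homomorphic comparison methods with optimal complexity. *ASIACRYPT*, 2020.
- Cheon, J. H., Kim, W., and Park, J. H. Efficient homomorphic evaluation on large intervals. *IEEE TIFS*, 2022.
- Cho, W., Hanrot, G., Kim, T., Park, M., and Stehlé, D. Fast and accurate homomorphic softmax evaluation. *CCS*, 2024.
- Cole, R. and Yap, C. K. A parallel median algorithm. *Inform. Process. Lett.*, 1985.
- Encrypted top-p sampling: An output-distribution audit and a CKKS threshold sampler. arXiv:2612.29811, 2026.
- Fich, F., Ragde, P., and Wigderson, A. Relations between concurrent-write models of parallel computation. *SIAM J. Comput.*, 1988.
- Hong, S., Kim, S., Choi, J., Lee, Y., and Cheon, J. H. Efficient sorting of homomorphic encrypted data with $k$-way sorting network. *IEEE TIFS*, 2021.
- Kitaev, A. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
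- Lee, S., Lee, G., Kim, J. W., Shin, J., and Lee, M.-K. HETAL: Efficient privacy-preserving transfer learning with homomorphic encryption. *ICML*, 2023.
- Li, R., Wu, W., and Miao, W. COAST: Accurate and efficient homomorphic softmax via anchor error cancellation. arXiv:2612.00710, 2026.
- Masalha, R., Akavia, A., Adir, A., Aharoni, E., and Kushnir, E. Argmax and XGBoost training over fully homomorphic encryption. *PoPETs*, 2026.
- Mazzone, F., Everts, M., Hahn, F., and Peter, A. Efficient ranking, order statistics, and sorting under CKKS. *USENIX Security*, 2025.
- Munro, J. I. and Paterson, M. Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 1980.
- Nassimi, D. and Sahni, S. Data broadcasting in SIMD computers. *IEEE Trans. Computers*, 1981.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- Park, H., et al. CGF-Softmax: A cumulant-based softmax reformulation for efficient inference under homomorphic encryption. arXiv:2602.01621, 2026.
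- Reischuk, R. Probabilistic parallel algorithms for sorting and selection. *SIAM J. Comput.*, 1985.
- Valiant, L. G. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.

## A. Building blocks

**Lemma A.1.** *Consider two runs of a program of length $T$ whose constants have modulus at most $A\ge1$. One run is exact. The other is perturbed by at most $\nu$ per slot at the input and after each operation. Suppose that one of the two runs has all values bounded by $A$. If $(2A+2)^T\nu\le1$, the runs differ by at most $(2A+2)^T\nu$.*

*Proof.* Suppose the registers differ by at most $e$, where $\nu\le e\le1$. After a product they differ by at most $2Ae+e^2+\nu\le(2A+2)e$. The other operations obey the same bound. ∎

The *price* of an algorithm with ramps is its number of ordinary operations plus $\log(2/\theta)$ for each use of $\mathsf{Ramp}_\theta$.

**Lemma A.2.** *Let an algorithm have price $T_1$ and use $N$ ramps. Suppose that, for every choice of ramps, it is bounded and applies them only to real numbers in $[-4,4]$. For each $p\ge1$, there is a bounded program of length*
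$$O(T_1+N\log(T_1+p))$$
*whose output is within $2^{-p}$ of that of the algorithm for some choice of ramps. It uses the same rotations and $O(1)$ more registers.*

*Proof.* We use the sign iteration $f(u)=(3u-u^3)/2$ (Cheon et al., 2020). It is odd and maps $[-1,1]$ increasingly onto itself. Moreover,
$$f(u)\ge\tfrac{11}8u\ \text{ on }[0,\tfrac12],\qquad \tfrac32(1-f(u))\le\big(\tfrac32(1-u)\big)^2\ \text{ on }[0,1].$$
Hence, for some $k=O(\log(2/\theta)+\log\log(1/\xi))$, the polynomial
$$g(t)=\tfrac12\Big(1+f^{\circ k}\big((t-\theta/2)/5\big)\Big)$$
maps $[-4,4]$ to $[0,1]$, is at most $\xi$ for $t\le0$, and is at least $1-\xi$ for $t\ge\theta$.

Replace each ramp by its polynomial $g$, and let $T$ be the resulting length. Compare this program with the algorithm whose ramps equal $g$ on $(0,\theta)$. The latter is a bounded run of the program with perturbations at most $\xi$.

Take $\xi=2^{-C(T_1+p)^2}$. Then $T=O(T_1+N\log(T_1+p)+N\log C)$. Since $N\le T_1$, a large constant $C$ gives $(2A+2)^T\xi\le2^{-p}$. Lemma A.1 now gives both accuracy and boundedness. ∎

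The next lemma is the standard argument reduction for the exponential.

**Lemma A.3.** *Let $A,p\ge1$. A bounded slotwise program with $O(\log A+\sqrt p)$ operations and $O(1)$ registers maps each $\zeta$ with $|\zeta|\le1$ and $\operatorname{Re}\zeta\le0$ to a number of modulus at most 1 within $2^{-p}$ of $e^{A\zeta}$. For real $\zeta$, the output is real and nonnegative.*

*Proof.* Let $h$ be the least positive integer with $h^2-h\ge p+\lceil\log A\rceil+1$. Put $k=\lceil\log A\rceil+h$ and $u=A\zeta2^{-k}$. Since $\operatorname{Re}u\le0$, the Taylor polynomial of degree $h-1$ differs from $e^u$ by at most $|u|^h/h!\le\tau:=2^{-h^2}$.

Evaluate it by Horner's rule and divide by $1+\tau$. The result lies in the unit disc and is within $2\tau$ of $e^u$. Squaring at most doubles distances in the unit disc. After $k$ squarings, the error is at most $2^{k+1}\tau\le2^{-p}$. ∎

## B. Maximum and softmax

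**Lemma B.1.** *Let $K'=2^eK\le b$. A $(K,\eta)$-code replicated along $e$ bits can be turned into a $(K',\eta)$-code with $O(b/K)$ slotwise operations.*

*Proof.* Put $B'=2^{b/K'}$. Use the new bits as the least significant digits of the phase index, so that $j'=2^ej+a$ with $0\le a<2^e$. Then $(B')^{j'}=B^j(B')^a$.

Slot $j'$ squares its copy of $z_j$ exactly $ab/K'$ times. All slots do this together in at most $b/K$ steps of the form $z\leftarrow m\odot z^2+(1-m)\odot z$, where $m$ is a public mask. The error grows by a factor of at most $(B')^a\le B/B'$, so it is at most $\eta/B'$. ∎

**Lemma B.2.** *Let $z$ and $z'$ be the phases of $(K,\eta)$-codes of $M$ and $M'$, where $\eta\le1/12$. Put $\theta=2\eta/B$, $t_j=\operatorname{Im}(z'_j\bar z_j)$ and*
$$d_j=\mathsf{Ramp}_\theta(t_j-\theta)\prod_{i<j}\big(1-\mathsf{Ramp}_\theta(-t_i-\theta)\big).$$
*If $M'\le M$, every $d_j$ is 0. If $M'\ge M+12\eta2^{-b}$, some $d_j$ is 1.*

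*Proof.* Let $\Delta=M'-M$. Then $|\Delta|\le1$ and $|t_j-\sin(B^j\Delta)|\le\theta$. Let $h\le K-1$ be the largest index with $B^h|\Delta|\le1$.

For $j\le h$, the number $\sin(B^j\Delta)$ has the sign of $\Delta$ and modulus at least $B^j|\Delta|/2$. If $h<K-1$, then $B^h|\Delta|>1/B\ge6\theta$.

Suppose $\Delta\le0$. For $j\le h$, we have $t_j\le\theta$, so $d_j=0$. If $h<K-1$, then $t_h\le-2\theta$. The factor with $i=h$ therefore makes $d_j=0$ for all $j>h$.

Suppose $\Delta\ge12\eta2^{-b}$. Then $B^h\Delta\ge6\theta$ also when $h=K-1$, because $B^{K-1}=2^b/B$. Thus $t_h\ge2\theta$. Since $-t_i\le\theta$ for $i<h$, we get $d_h=1$. ∎

**Proof of Theorem 3.1.** Pad the row with $-1/2$. Replace $b$ by the least power of two that is at least $b+1$.

*Correctness.* We show that each candidate holds a $(K,\eta)$-code of the true maximum of the inputs that share its non-free bits. Initially, take $v=x$ and compute $z$ by Lemma A.3 with $p=b+4r$. Step 1 preserves the invariant by Lemma B.1.

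Consider a group of candidates that differ only in $P$. Let $M_p$ be their true values and put $M=\max_pM_p$. After Step 2, the slot $(j,p,p')$ holds phase $j$ of candidate $p$ in $z$, and phase $j$ of candidate $p'$ in $z'$.

In every round $\eta\le1/13$, so Lemma B.2 applies. It gives $u_p=1$ if $M_p=M$, and $u_p=0$ if $M_p\le M-12\eta2^{-b}$. The weights $w_p$ are nonnegative, and
$$\sum_pw_p=1-\prod_p(1-u_p)=1.$$
If $w_p>0$, then $|M_p-M|\le12\eta2^{-b}$. As $B^j\le2^b/B$, the code of $M_p$ is then a $(K,13\eta)$-code of $M$. Such codes form a convex set, so Step 4 produces one, replicated along all free bits outside $J$.

After $r$ rounds, $\eta=1$. Thus $v\in[-\frac12,\frac12]$ is within $2^{-b}$ of the maximum. All values are bounded: the products have factors in the unit disc, and the sums along $P$ have nonnegative coefficients of total at most 1.

*Cost.* Let $\sigma_i$ and $K_i$ be the values in round $i$. We have $\sigma_0=2$, $\sigma_{i+1}\ge\frac43\sigma_i$ between consecutive rounds, and $\sigma_{r-1}\le L+1$. Therefore
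$$r=O(\log2L),\qquad\sum_i\sigma_i=O(L),\qquad\sum_i\frac b{K_i}\le r+b\sum_{\sigma\ge2}2^{-\lfloor\sigma/2\rfloor}=r+2b.$$
Round $i$ uses $O(\sigma_i)$ rotations and $O(1)$ ramps. With $K_{-1}=1$, its price is $O(b/K_{i-1}+b/K_i+\sigma_i+r)$.

The whole algorithm thus has price $O(L+b)$, with $O(L)$ rotations, $O(\log2L)$ ramps and $O(1)$ registers. Lemma A.2 with $p=b$ gives a program of length $O(L+b)$. Its output is real, since $t$ and $w$ are real, and its error is at most $2\cdot2^{-b}$. This suffices because $b$ was increased. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.1 to $x/(2R)$ with $b=\lceil\log(8R)\rceil$, obtaining $v$. The number $m=2R(v+2^{-b})$ satisfies $0\le m-\max_ix_i\le1/2$.

The values $\zeta_i=(x_i-m)/(4R)$ lie in $[-1,0]$, and they are computed from $x/(2R)$ and $v$ with bounded constants. Apply Lemma A.3 with $A=4R$ and $p=\log(8n/\epsilon)$, then set the padded slots to zero. This gives $E\in[0,1]^n$ with
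$$\sum_{i\le c}|E_i-e^{x_i-m}|\le\epsilon/8.$$
Hence $S=\sum_iE_i$ satisfies $1/2\le e^{-1/2}-\epsilon/8\le S\le n$. Normalizing gives
$$\|E/S-\mathsf{Softmax}(x)\|_1\le2(\epsilon/8)/S\le\epsilon/2.$$

Compute $q=1-\mathsf{Sum}(E/n)\in[0,1-\frac1{2n}]$. With $k=\lceil\log(2n\ln(2/\epsilon))\rceil$, form the Goldschmidt product
$$y=\frac En\prod_{j<k}\big(1+q^{2^j}\big)=\frac ES\big(1-q^{2^k}\big).$$
Starting from $E/n$, all partial products lie in $[0,1]$. Since $q^{2^k}\le\epsilon/2$, the total error is at most $\epsilon$. The cost is $O(L+b+\sqrt p+k)$, with $O(L)$ rotations. ∎

## C. Order statistics

A *list* is a family of values $v_i\in[-\frac12,\frac12]$ with weights $w_i\ge0$. Define
$$F(t)=\sum_{v_i\le t}w_i\quad(t<\tfrac12),\qquad F(t)=\infty\quad(t\ge\tfrac12),$$
and let $Q(\kappa)=\min\{t\ge-\frac12:F(t)\ge\kappa\}$ be its quantile function. For $t\ge-\frac12$, we have $Q(\kappa)\le t$ if and only if $F(t)\ge\kappa$.

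Weights, counts and their tolerances are stored divided by $8n$, which keeps them bounded. We omit this factor from the notation. We fix a resolution $\delta$, to be chosen at the end, and write $\Lambda=\log(2L)$.

**Lemma C.1 (continuous compaction).** *Let a list occupy the $n$ slots of a row, with $w_i\le1$. Suppose we are given $o_i\in[0,1]$, at most $m$ of them nonzero, with $o_i=1$ whenever $w_i>0$. We can compute two lists whose union has the same $F$, and whose weights are at most 1 and vanish outside the first $m$ slots. The price, the number of ramps and the number of registers are $O(L)$.*

*Proof.* **Destinations.** Compute the prefix sums
$$S_i=\sum_{i'<i}\mathsf{Ramp}_{1/2}(o_{i'}).$$
By Lemma A.3, compute a real $\chi_i$ within $1/10$ of $\cos(2\pi S_i)$. Make two copies of the list, indexed by $\phi\in\{0,\frac12\}$, with
$$w^{1/2}=w\,\mathsf{Ramp}_{1/4}(\chi),\qquad w^0=w-w^{1/2},\qquad \chi^0=\chi,\qquad\chi^{1/2}=-\chi.$$
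We treat each copy separately. Define its validity level by
$$\alpha=\mathsf{Ramp}_{1/2}(o-\tfrac12)\big(1-\mathsf{Ramp}_{1/4}(\chi^\phi-\tfrac14)\big).$$
Then $w_i^\phi>0$ implies $\alpha_i=1$. Call item $i$ *live* if its initial level $\alpha_i$ is positive.

A live item has $o_i>1/2$ and $\cos(2\pi(S_i+\phi))<0.6$. It therefore contributes exactly 1 to later prefix sums, and $S_i+\phi$ is at distance at least $1/8$ from the integers. Its destination $D_i=\lfloor S_i+\phi\rfloor$ lies in $\{0,\dots,m-1\}$. For live items $i<i'$,
$$1\le D_{i'}-D_i\le i'-i.\tag{1}$$

**Headers.** Put $y=S+\phi-\frac12$. For a live item, $y=D+\rho$ with $|\rho|\le3/8$. One use of Lemma A.3 and $L-1$ squarings give numbers $Z_j$ in the unit disc within $1/100$ of $\mathbf e(\pi y/2^j)$, for $0\le j<L$.

Start with $f_0=0$. For each $j$, compute $C_j$ within $1/100$ of $\mathbf e(-\pi f_j)$ by Lemma A.3, and set
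$$\beta_j=\mathsf{Ramp}_{1/4}\big(-\operatorname{Re}(Z_jC_j)\big),\qquad f_{j+1}=(f_j+\beta_j)/2.$$
For a live item, we claim that $f_j=(D\bmod2^j)/2^j$ and that $\beta_j$ is bit $j$ of $D$. Indeed, if the formula for $f_j$ holds, then $Z_jC_j$ is within $0.02$ of $(-1)^{\lfloor D/2^j\rfloor}\mathbf e(\pi\rho/2^j)$. Since $\cos(3\pi/8)>0.38$, the bit $\beta_j$ is exact, and so is $f_{j+1}$.

Store the bits in the header $h=\sum_j\beta_j4^{-j}$. To read it, let
$$\psi(t)=1-\mathsf{Ramp}_{1/6}(t-\tfrac13)-\mathsf{Ramp}_{1/6}(-t-\tfrac13).$$
This function equals 1 for $|t|\le1/3$ and 0 for $|t|\ge1/2$. The operation
$$\beta=\psi(h-1),\qquad h\leftarrow4h\,\psi(h)+4(h-1)\psi(h-1)\tag{2}$$
removes the next bit from a valid header. It also preserves $|h|\le2$ for invalid headers.

**Routing.** In stage $j=0,\dots,L-1$, each live item is scheduled to change bit $j$ of its address to bit $j$ of its destination. Two live items are never scheduled to meet. A meeting after stage $j$ would give $i'-i<2^{j+1}$ and $D_i\equiv D_{i'}\pmod{2^{j+1}}$, contradicting (1).

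To carry out stage $j$, first apply (2). Put $\gamma=\beta$ where address bit $j$ is 0, and $\gamma=1-\beta$ elsewhere. Compute
$$\alpha_{\rm stay}=\alpha(1-\gamma),\qquad\alpha_{\rm in}=\mathsf{Flip}_j(\alpha\gamma),\qquad\mu=\mathsf{Ramp}_{1/2}(\alpha_{\rm in}).$$
Replace each field $a\in\{v,w^\phi,h\}$ by $(1-\mu)a+\mu\,\mathsf{Flip}_j(a)$. Then set
$$\alpha\leftarrow\mathsf{Ramp}_{1/2}(\alpha_{\rm stay}+\alpha_{\rm in}-\tfrac12).$$

Two statements hold after every stage:

- A slot with $\alpha>0$ is the scheduled position of a live item and holds its exact fields.
- Every item of positive weight is at its scheduled position with $\alpha=1$.

To verify the induction, note that at most one of $\alpha_{\rm stay}$ and $\alpha_{\rm in}$ is nonzero, because scheduled positions are distinct. If the new $\alpha$ is positive, then either $\alpha_{\rm stay}>1/2$ and $\mu=0$, or $\alpha_{\rm in}>1/2$ and $\mu=1$. In both cases the fields are copied exactly. An item of level 1 keeps level 1.

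Finally, multiply the weights by $\alpha$. Exactly the items of positive weight remain, at their destinations. All values stay in $[-\frac12,\frac12]$, since they change only by convex combinations. Each stage has constant price. ∎

**Lemma C.2 (short lists).** *Let a list be indexed by a set $P$ of address bits and replicated along at least $|P|$ free bits. Let its total weight be at most $2n$. Let $\kappa$ be constant along $P$, with $|\kappa|\le4n$, and let $n^{-O(1)}\le E\le2n$. We can compute $\tau\in[-\frac12,\frac12]$, replicated along $P$, with*
$$Q(\kappa-E)-2\delta\le\tau\le Q(\kappa)+2\delta.$$
*The price is $O(L+\log(1/\delta))$, with $O(\Lambda)$ ramps.*

*Proof.* Form all pairs as in Step 2 of Algorithm 1, and compute
$$C_p=\sum_qw_q\big(1-\mathsf{Ramp}_\delta(v_q-v_p)\big).$$
Then $\sum_{v_q\le v_p}w_q\le C_p\le F(v_p+\delta)$. Put
$$v'_p=v_p+(\tfrac12-v_p)\,\mathsf{Ramp}_E(\kappa-C_p).$$
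Algorithm 1, applied to $-v'$ along $P$, gives $\tau'\in[-\frac12,\frac12]$ within $\delta$ of $\min_pv'_p$. Return $\tau=-\frac12+(\tau'+\frac12)\mathsf{Ramp}_E(\kappa)$.

The upper bound is immediate if $\kappa\le0$ or $Q(\kappa)=1/2$. Otherwise $Q(\kappa)=v_p$ for some $p$ with $C_p\ge\kappa$. Then $v'_p=v_p$ and $\tau\le\tau'\le Q(\kappa)+\delta$.

The lower bound is immediate if $\kappa<E$. Otherwise $\tau=\tau'$. Each $v'_p$ either equals $1/2$ or has $C_p>\kappa-E$. In the latter case, $v'_p\ge v_p\ge Q(\kappa-E)-\delta$. ∎

**Lemma C.3 (long lists).** *Let $m\le n$ be a power of two. Let a list have $2m$ entries of weight at most 1, replicated along $\sigma\ge4$ free bits, with $L+O(1)$ address bits in all. For $|\kappa|\le4n$, using $O(\Lambda)$ calls to Lemma C.2, we can compute $\tau$ with*
$$Q(\kappa-E)-O(\Lambda\delta)\le\tau\le Q(\kappa+E)+O(\Lambda\delta),\qquad E=6m\,2^{-\lfloor\sigma/2\rfloor}.$$

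*Proof.* We maintain a list of $N$ entries, each of weight at most $2m/N$. While $N>2^\sigma$, divide it into groups of $G=2^\sigma$ entries. Put $H=2^{\lfloor\sigma/2\rfloor}$ and $W=2mG/(NH)$.

In every group, apply Lemma C.2 with tolerance $W$ to the targets $W,2W,\dots,HW$. This is a single call, because the targets can be indexed by $\lfloor\sigma/2\rfloor$ of the free bits. Replace the group by the outputs $\tau_1,\dots,\tau_H$, each with weight $W$.

Let $F$ and $F'$ belong to one group before and after this step. If $jW\le F(t-2\delta)$, then $\tau_j\le t$. If $\tau_j\le t$, then $(j-1)W\le F(t+2\delta)$. Since the group has weight at most $HW$, it follows that
$$F(t-2\delta)-W\le F'(t)\le F(t+2\delta)+W$$
for all $t$. Summing over the groups gives the same inequalities for the whole list, with $e=2m/H$ in place of $W$. Hence
$$Q(\kappa-e)-2\delta\le Q'(\kappa)\le Q(\kappa+e)+2\delta.$$

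The number of free bits becomes $2\sigma-\lfloor\sigma/2\rfloor\ge3\sigma/2$. There are therefore $O(\Lambda)$ steps, and $H$ at least doubles in each. If $H_0$ is its initial value, the errors $e$ sum to at most $4m/H_0$. Once $N\le2^\sigma$, apply Lemma C.2 to the whole list with tolerance $2m/H_0$. ∎

Now let $x\in[-\frac14,\frac14]^n$, and let $X$ be its quantile function with unit weights.

**Lemma C.4 (one window).** *Let $-\frac12\le\ell\le u\le\frac12$ be held in every slot. Suppose at most $m$ inputs lie in $(\ell,u)$, where $m\le n$ is a public power of two. Let $Y$ be $X$ clipped to $[\ell,u]$, and put $E=\frac m{16}\sqrt{m/n}$. For $|\rho|\le2n$, we can compute $\tau$ with*
$$Y(\rho-E)-\Delta\le\tau\le Y(\rho+E)+\Delta,$$
*where $\Delta$ is public and $\delta\le\Delta=O(\Lambda\delta)$. The price is $O((L+\log(1/\delta))\Lambda)$, with $O(L)$ ramps.*

*Proof.* Put
$$a_i=\mathsf{Ramp}_\delta(x_i-\ell-\delta),\qquad a_i'=\mathsf{Ramp}_\delta(u-\delta-x_i),$$
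$$w_i=a_ia_i',\qquad o_i=\mathsf{Ramp}_\delta(x_i-\ell)\,\mathsf{Ramp}_\delta(u-x_i).$$
Lemma C.1 applies to the list $(x_i,w_i)$. Index its two output lists by a virtual bit. Mask out all but the first $m$ slots, and replicate these by summing along the other address bits.

With 15 further virtual bits, there are $\sigma=15+\log(n/m)$ free bits, so $6m\,2^{-\lfloor\sigma/2\rfloor}\le E$. Apply Lemma C.3 with $\kappa=\rho-\sum_i(1-a_i)$.

As a function of $\rho$, the value $Q(\kappa)$ is the quantile function of a modified input. In it, mass $1-a_i$ of input $i$ has moved to $-\frac12$, and mass $a_i(1-a_i')$ has moved to $\frac12$. Mass moves down only if $x_i<\ell+2\delta$, and up only if $x_i>u-2\delta$. After clipping to $[\ell,u]$, no mass has moved by more than $2\delta$.

Quantiles commute with clipping. Thus the clipped value of $Q(\kappa)$ is within $2\delta$ of $Y(\rho)$ for $0<\rho\le n$. For other $\rho$, the two are equal.

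It remains to clip the output of Lemma C.3. The expression
$$\operatorname{mx}(t,t')=t+(t'-t)\,\mathsf{Ramp}_\delta(t'-t)\tag{3}$$
lies between $t$ and $\max(t,t')$, and is within $\delta$ of the latter. Two such expressions clip with error at most $2\delta$. Since clipping is monotone and 1-Lipschitz, the bound follows. The number of ramps is $O(L+\Lambda^2)=O(L)$. ∎

**Proof of Theorem 3.3.** Halve the inputs and pad with $1/4$. We must approximate $x^*=X(k)$. Start with $[\ell,u]=[-\frac14,\frac14]$ and $m=n$, and let $E$ be as in Lemma C.4.

While $E\ge1/2$, apply Lemma C.4 with $\rho=k-E$ and $\rho=k+E$, obtaining $\tau_-$ and $\tau_+$. Put $\ell'=\tau_-+\Delta$ and $u'=\tau_+-\Delta$. Then
$$Y(k-2E)\le\ell'\le Y(k)+2\Delta,\qquad Y(k)-2\Delta\le u'\le Y(k+2E).\tag{4}$$
Take $[\ell',\operatorname{mx}(\ell',u')]$ as the next window.

By (3) and (4), an input in its interior lies strictly between $Y(k-2E)$ and $Y(k+2E)$. It therefore lies strictly between $X(k-2E)$ and $X(k+2E)$. There are at most $4E$ such inputs.

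Let the next $m$ be the least power of two that is at least $4E$. It is less than $8E=\frac m2\sqrt{m/n}$. Thus $\log(n/m)$ increases to at least $1+\frac32\log(n/m)$, and the loop ends after $O(\Lambda)$ iterations. The sequence of values $m$ is public.

The distance from $x^*$ to the old window is $|x^*-Y(k)|$. By (3) and (4), its distance to the new window is larger by at most $3\Delta$. The new window also lies in $[\ell,u+2\Delta]$, so it stays in $[-\frac12,\frac12]$ when $\Lambda\Delta$ is small.

Once $E<1/2$, apply Lemma C.4 with $\rho=k-\frac12$. Both $X(\rho-E)$ and $X(\rho+E)$ equal $x^*$. The result is therefore within $O(\Lambda\Delta)=O(\Lambda^2\delta)$ of $x^*$. Take $\delta=2^{-b}/(C\Lambda^2)$ with a large constant $C$, so that this error is at most $2^{-b-2}$.

The total price is $O((L+b)\Lambda^2)$, with $O(L\Lambda)$ ramps and $O(L)$ registers. Lemma A.2 with $p=b+2$ adds $O(L\Lambda\log(L+b))$ operations. This is within the same bound, because $L\log(L+b)=O(L\Lambda+b)$. Doubling the output completes the proof. ∎

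## D. Lower bounds

We use three classical facts about a real polynomial $P$ of degree $d\ge1$.

- **Markov's inequality.** If $P$ maps $[0,1]$ into an interval of length $\lambda$, then $|P'|\le\lambda d^2$ on $[0,1]$.
- **Bernstein's inequality.** For $|t|<R$, we have $|P'(t)|\le d\,\max_{[-R,R]}|P|\big/\sqrt{R^2-t^2}$.
- **Bernstein (1914).** The uniform distance from $P$ to $|t|$ on $[-1,1]$ is $\Omega(1/d)$.

**Lemma D.1.** *In a program with $\rho$ rotations and $\mathsf{Mult}$-depth $D$, the real part of each output slot depends on at most $2^\rho$ input coordinates. It is a polynomial of degree at most $2^D$ in them.*

*Proof.* We maintain a set $A\subseteq\mathbb Z_s$ such that slot $i$ of every register depends only on the input slots in $i+A$. Initially $A=\{0\}$. A rotation by $a$ replaces $A$ by $A\cup(A+a)$, and the other operations leave it unchanged. Only $\mathsf{Mult}$ increases the degree, and it at most doubles it. ∎

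**Proof of Theorem 4.1.** For part 1, let $P$ be the real part of the first output, and let $d$ be its degree. It takes values in $[-0.1,1.1]$ on the cube.

Set $x_1=t$, $x_2=0$ and all other inputs to $-R$. The first softmax coordinate is at most $1/(1+e)$ at $t=-1$, and at least $e/(e+3/2)$ at $t=1$. Thus $P$ changes by more than $0.175$ between these points, and in particular depends on $x_1$. Its derivative exceeds $0.087$ at some $|t|<1$. Since $R\ge\ln4$, we have $\sqrt{R^2-1}\ge0.69R$. Bernstein's inequality gives $d\ge R/20$.

Next set $x_1=0$ and $x_j\in\{-R,R\}$ for $j\ge2$. The first softmax coordinate exceeds $2/3$ if all these inputs equal $-R$. It is at most $1/5$ otherwise. So $P$ depends on every input, and Lemma D.1 gives at least $\log c$ rotations.

We now use symmetrization, following Nisan and Szegedy (1994). Let each $x_j$ with $j\ge2$ equal $R$ independently with probability $p$. The expectation $g(p)$ of $P$ is a polynomial of degree at most $d$, with values in $[-0.1,1.1]$. For $p_0=\min(1,2/(c-1))$,
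$$g(0)-g(p_0)\ge\tfrac23-e^{-2}-\tfrac15-0.2>0.13.$$
Hence $|g'|\ge0.13(c-1)/2$ somewhere, and Markov's inequality gives $d^2\ge c/40$. Together the two estimates give $d^3\ge cR/800$. Lemma D.1 yields the depth bound.

For part 2, fix some inputs at $\pm1/2$. The $k$-th smallest entry then becomes the maximum of $k$ inputs, or the minimum of $c-k+1$ inputs. By symmetry, it suffices to consider the maximum of $c'\ge\max(2,c/2)$ inputs.

The output must depend on all of them, which gives the rotation bound. Let each equal $1/2$ with probability $p$ and $-1/2$ otherwise. The expected output lies in $[-\frac58,\frac58]$, and it changes by at least $1-e^{-2}-\frac14$ between $p=0$ and $p=2/c'$. Markov's inequality gives $d^2=\Omega(c)$.

Finally, the maximum of $(t,-t,-\frac12,\dots,-\frac12)$ is $|t|$, so Bernstein's theorem gives $d=\Omega(2^b)$. Thus $d^3=\Omega(c\,2^b)$, and Lemma D.1 completes the proof. ∎
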